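\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp forward error bounds for Prony's method with multivariate matrix pencil approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate matrix pencil method recovers the nodes $t_j\in[0,1)^d$ and the coefficients $c_j$ of an exponential sum
$$f(k)=\sum_{j=1}^{m}c_je^{-2\pi\iota\langle t_j,k\rangle}$$
from samples at $k\in\{-n,\ldots,n+1\}^d$. We analyze it in exact arithmetic, for sample errors of size at most $\eps$. Let $\kappa_j$ be the norm of the $j$-th vector of the basis dual to the normalized Vandermonde vectors. For every $d$, every node set with a Vandermonde matrix of full rank, and $\eps$ below an explicit threshold, the error in $t_j$ is at most $9m^2\kappa_j^2\eps/((n+1)|c_j|)$. No gaps between the nonzero singular values are needed. As $\eps\to0$, the bound is attained for every such node set, up to a factor depending only on $d$ and $m$. For clustered nodes it gives the min-max rate. The least squares step of the method, however, misses the min-max rate for the coefficients when $d\ge2$, already for three nodes. We replace it by a formula that attains this rate. Finally, for small clusters of a fixed shape and $n\ge4m^2$, we determine the exact exponent of noise amplification in the nodes, which can be far from optimal when $d\ge2$. Under the noise condition used for the pencil, a convex refinement that does not know the shape attains an exponent which no method can improve for real coefficients.
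\end{abstract}

\section{Introduction}

We consider parameter identification in the exponential sum
\begin{equation}\label{eq_sum}
f(k)=\sum_{j=1}^{m}c_jz_j^k,\qquad z_j^k=e^{-2\pi\iota\langle t_j,k\rangle},\quad k\in\mathbb{Z}^d,
\end{equation}
with distinct nodes $t_j\in[0,1)^d$ and nonzero complex coefficients $c_j$. The vector $z_j$ has components $z_j(\ell)=e^{-2\pi\iota t_j(\ell)}$. We write $|t|_{\mathbb{T}}$ for the distance from $t$ to $\mathbb{Z}^d$ in the maximum norm. The data are
\begin{equation}\label{eq_noise}
\tilde f(k)=f(k)+\Delta f(k),\qquad|\Delta f(k)|\le\eps,\quad k\in I=\{-n,\ldots,n+1\}^d,
\end{equation}
where $n\ge1$ and $\eps>0$.

The method of Ehler, Kunis, Peter and Richter \cite{ekpr} works as follows. Put $I_n=\{0,\ldots,n\}^d$ and $N=(n+1)^d$, and define
$$T=[f(k-h)]_{k,h\in I_n},\quad T_\ell=[f(k-h+e_\ell)]_{k,h\in I_n},\quad A=[z_j^k]_{j=1,\ldots,m,\ k\in I_n}.$$
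We assume throughout that $A$ has rank $m$. If $T=U\Sigma V^*$ is the reduced singular value decomposition (SVD), then the matrices $S_\ell=U^*T_\ell V\Sigma^{-1}$ have a common eigenbasis and the eigenvalues $z_j(\ell)$. Algorithm \ref{alg_prony} applies this to the noisy data. A tilde marks quantities computed from $\tilde f$.

\begin{algorithm}[ht]
\caption{The multivariate matrix pencil method}\label{alg_prony}
\KwIn{$\tilde f(k)$, $k\in I$, and either $m$ or $\eps$}
Form $\tilde T,\tilde T_1,\ldots,\tilde T_d$\;
Find the $m$ leading singular triplets $\tilde U,\tilde\Sigma,\tilde V$ of $\tilde T$ (if $m$ is unknown, keep the singular values above $N\eps$)\;
Set $\tilde S_\ell=\tilde U^*\tilde T_\ell\tilde V\tilde\Sigma^{-1}$\;
Draw $\mu$ uniformly from the unit sphere of $\mathbb{C}^d$, and find an eigenvector matrix $\tilde W$ of $\tilde C_\mu=\sum_\ell\mu_\ell\tilde S_\ell$\;
Set $\tilde z_j(\ell)=(\tilde W^{-1}\tilde S_\ell\tilde W)_{jj}$\;
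Set $\tilde t_j(\ell)=-\arg\tilde z_j(\ell)/(2\pi)$ modulo $1$\;
Find $\tilde c$ minimizing $\|\tilde A^T\tilde c-\tilde f|_{I_n}\|_2$, where $\tilde A=[\tilde z_j^k]$\;
\end{algorithm}

Bosner \cite[Section 4]{bosner} proved that the forward errors of this algorithm are proportional to the noise level. Her bounds are of first order, with an unspecified $\mathcal{O}(\eps^2)$ remainder. They contain the reciprocals of the smallest gap between singular values, of the smallest gap between eigenvalues of $C_\mu$, and of $\min|\mathrm{Re}\,z_j(\ell)\,\mathrm{Im}\,z_j(\ell)|$. The bound for the nodes does not decrease with $n$, and the one for the coefficients carries a factor $n\sqrt N$. Her noise model $|\Delta f(k)|\le\eps_{\rm rel}|f(k)|$ is covered by (\ref{eq_noise}) with $\eps=\eps_{\rm rel}\|c\|_1$.

For $d=1$ much more is known. Moitra \cite{moitra} treated separated nodes, and Ding et al.\ \cite{ding} treated random noise. For clusters of $\nu$ nodes with spacing $\delta/n$, Batenkov, Goldman and Yomdin \cite{bgy} found the min-max errors, which are $\eps\delta^{2-2\nu}/n$ for the nodes and $\eps\delta^{1-2\nu}$ for the coefficients. Li, Liao and Fannjiang \cite{llf} obtained the exponent $2-2\nu$ for ESPRIT under very small noise. Huang and Liu \cite{huangliu} obtained it for $\eps\lesssim\delta^{2\nu-2}$.

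For $d\ge2$, Sahnoun, Usevich and Comon \cite{suc} gave a first order analysis of ESPRIT. He, Kressner and Plestenjak \cite{hkp} analyzed lines 4 and 5 for general nearly commuting matrices. Fannjiang and Li \cite{fl} proved the optimal rate $\eps/n$ for Gradient-MUSIC when the nodes are separated by a sufficiently large multiple of $1/n$. They describe many questions on the stability and optimality of multidimensional ESPRIT as open. Diab and Batenkov \cite{db} found the scaling of all singular values of $A$ for clustered nodes, and min-max bounds for nodes on a grid. They leave off-grid bounds for several clusters to future work, and their evidence that ESPRIT is optimal is numerical.

Our aim is to find the true size of the forward error of Algorithm \ref{alg_prony} in every dimension, and to repair the algorithm where this error is larger than necessary. The results are the following.
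\begin{itemize}
\item Theorem \ref{thm_main} bounds the error of each node under explicit conditions on $\eps$, without a remainder and without separation assumptions. The three reciprocals above do not occur in this bound, and the eigenvalue gap enters only the condition on $\eps$. Theorem \ref{thm_sharp} shows that the bound is attained as $\eps\to0$ for every node set, up to a factor depending on $d$ and $m$.
\item With a new last step, the method attains both min-max rates for off-grid clusters in every dimension, if $n\ge2m$ and $\eps\lesssim\delta^{2\nu-1}$ (Theorem \ref{thm_minmax}). The change is needed: for $d\ge2$ and $\nu\ge3$, line 7 can have an error of order $\eps\delta^{3-3\nu}$ as $\eps\to0$ (Theorem \ref{thm_ls}).
\item For small clusters of a fixed shape, let $\sL$ and $\sH$ be the degrees needed to interpolate values, and values with gradients, on each cluster. If $n\ge4m^2$ and $\eps\lesssim\delta^{2\sL+1}$, the node error of the pencil is at most of order $\eps\delta^{-2\sL}/n$, and this exponent is exact. A convex refinement reduces the error to $\eps\delta^{1-\sH}/n$. For real coefficients no method has a better exponent (Theorem \ref{thm_shape}).
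\end{itemize}
The upper bounds for clusters hold with any prescribed probability less than one over the choice of $\mu$, and their constants depend on $m$. Thus for well separated nodes we do not improve on \cite{fl}, whose constants are independent of $m$.

\section{Choice of the final step}

We keep lines 1--6 of Algorithm \ref{alg_prony}, and describe two replacements for line 7.

\subsection{Coefficients from the eigenvectors}

Line 7 evaluates exponentials at inexact nodes. For $d=1$ the resulting errors can largely cancel, as Katz, Diab and Batenkov \cite{kdb} showed for the classical Prony method. We will see that such a cancellation fails for $d\ge2$. The formula
\begin{equation}\label{eq_chat}
\hat c_j=\frac1N\big(\tilde W^{-1}\tilde\Sigma\tilde V^*\tilde U\tilde W\big)_{jj}
\end{equation}
does not use the computed nodes, and costs $\mathcal{O}(Nm^2)$ operations. Other formulas that obtain coefficients from eigenvectors appear in \cite{mourrain,samp}.

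\subsection{Convex refinement}

Given approximate nodes $u_j$, consider the linear model
$$g_a(k)=\sum_{j=1}^me^{-2\pi\iota\langle u_j,k\rangle}\sum_{|\alpha|<2m}a_{j,\alpha}\frac{(-\iota k/n)^\alpha}{\alpha!},$$
where $\alpha$ is a multi-index. Taylor expansion of (\ref{eq_sum}) suggests $a_{j,\alpha}=c_j(2\pi n(t_j-u_j))^\alpha$. For a trial radius $r$ and an upper bound $c_*$ on the $|c_j|$, we therefore impose the convex constraints
\begin{equation}\label{eq_convex}
|a_{j,\alpha}|\le c_*r^{|\alpha|}\quad(|\alpha|<2m),\qquad|g_a(k)-\tilde f(k)|\le\eps+mc_*(dr)^{2m}\quad(k\in I_n).
\end{equation}
For $n\ge2m$ there are at most $mN$ unknowns. Taylor models with constrained coefficients are also used in continuous basis pursuit \cite{cbp}. Algorithm \ref{alg_refine} chooses the radius from the data, and is given no information about clusters.

\begin{algorithm}[ht]
\caption{Convex refinement}\label{alg_refine}
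\KwIn{$\tilde f$, $\eps$, the nodes $\tilde t_j$, and the coefficients $\hat c_j$ from (\ref{eq_chat})}
\KwOut{nodes $u_j$ and coefficients $a_{j,0}$}
Set $u_j=\tilde t_j$ and $c_*=2\max_j|\hat c_j|$\;
\For{$\lceil\log_2\log_2(c_*/\eps)\rceil+1$ steps}{
Find the least $r\in\{2^i\eps/c_*:i=0,1,\ldots\}$ for which (\ref{eq_convex}) has a solution, and take any solution $a$\;
Add $\mathrm{Re}(a_{j,e_\ell}/a_{j,0})/(2\pi n)$ to $u_j(\ell)$, for all $j$ and $\ell$\;
}
\end{algorithm}

\section{Numerical analysis}\label{sec_anal}

All operations are assumed to be exact. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the range of a matrix by $\Ran$. Put
$$X=N^{-1/2}A^T=[x_1\ \ldots\ x_m],\qquad Y=X(X^*X)^{-1}=[y_1\ \ldots\ y_m],\qquad\kappa_j=\|y_j\|.$$
The $x_j$ are unit vectors, and $1/\kappa_j$ is the distance from $x_j$ to the span of the others. In particular $1\le\kappa_j\le1/\sigma_{\min}(X)$.

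A \emph{face} of $I_n$ is a set $\{k_\ell=0\}$ or $\{k_\ell=n\}$. Let $\beta$ be the least number such that the restriction of any $x\in\Ran(X)$ to any face has norm at most $\beta\|x\|$. Lemma \ref{lem_face} will show that $\beta^2\le\pi^2m^2/(4(n+1))$.

The eigenvalues of $C_\mu=\sum_\ell\mu_\ell S_\ell$ are $\lambda_j=\sum_\ell\mu_\ell z_j(\ell)$. We measure the quality of $\mu$ by
$$\chi=\max_{i\ne j}\frac{\|\mu\|_1\|z_i-z_j\|_\infty}{|\lambda_i-\lambda_j|}\ge1,$$
with $\chi=1$ if $m=1$. For $d=1$ we have $\chi=1$. For $d\ge2$, the ratio $|\lambda_i-\lambda_j|^2/\|z_i-z_j\|^2$ has the $\mathrm{Beta}(1,d-1)$ distribution, so it is below $s$ with probability at most $(d-1)s$. Take $s=\eta/(dm^2)$, use $\|\mu\|_1\le\sqrt d$, and sum over the pairs. For $0<\eta<1$ this gives
\begin{equation}\label{eq_chi}
\chi\le dm/\sqrt\eta\quad\text{with probability at least }1-\eta.
\end{equation}
A similar estimate is \cite[Theorem 2.5]{ekpr}. The event (\ref{eq_chi}) does not depend on the noise.

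\begin{theorem}\label{thm_main}
Let $A$ have rank $m$, let (\ref{eq_noise}) hold, and put $r_j=7\beta^2\eps\kappa_j^2/|c_j|$. Assume that
\begin{equation}\label{eq_hyp}
\eps\sum_{j=1}^m\frac{\kappa_j^2}{|c_j|}\le\frac1{20},\qquad\chi^2\sum_{i\ne j}\frac{r_i+r_j}{\|z_i-z_j\|_\infty}\le\frac1{10}\quad(j=1,\ldots,m).
\end{equation}
Then $\tilde T$ has exactly $m$ singular values above $N\eps$, and $\tilde C_\mu$ has simple eigenvalues. After renumbering the output, $\|\tilde z_j-z_j\|_\infty\le2r_j$ and
\begin{align}
|\tilde t_j-t_j|_{\mathbb{T}}&\le\frac{r_j}2\le\frac{9m^2}{n+1}\,\frac{\kappa_j^2}{|c_j|}\,\eps,\label{eq_terr}\\
|\hat c_j-c_j|&\le2\kappa_j\eps+14\chi\beta^2\eps\sum_{i\ne j}\frac{\kappa_i^2+\kappa_j^2}{\|z_i-z_j\|_\infty}.\label{eq_cerr}
\end{align}
\end{theorem}

The first condition in (\ref{eq_hyp}) protects the numerical rank. The second asks that the error bounds be small compared with the distances between nodes. The proof occupies Subsections \ref{sub_face}--\ref{sub_coef} and follows the lines of the algorithm. As in the univariate analysis of \cite{huangliu}, we compare matrices in the Vandermonde basis. The main new step is Lemma \ref{lem_var}. It shows that the dual vectors of the \emph{noisy} singular subspaces vary slowly, and this produces the factor $1/(n+1)$.

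\subsection{Exponential sums on a face}\label{sub_face}

The first lemma is a discrete version of an endpoint inequality in \cite{erdelyi}. It uses a polynomial of Hal\'asz type, with the bound found by Lachance, Saff and Varga \cite{lsv}. We include a construction.

\begin{lemma}\label{lem_face}
We have $\dfrac1{n+1}\le\beta^2\le\min\Big\{1,\dfrac{\pi^2m^2}{4(n+1)}\Big\}$.
\end{lemma}

\begin{proof}
The vector $x_1$ gives the lower bound, and $\beta\le1$ is clear. Put $s=\lfloor n/m\rfloor+1\ge(n+1)/m$, $\gamma=\cos(\pi/(2s))$ and $x=\gamma\cos(\varphi/2)$. With the Chebyshev polynomials $\mathsf T_s$ and $\mathsf U_{s-1}$, define
$$G(\varphi)=\mathsf T_s(x)+\iota\gamma\sin(\varphi/2)\,\mathsf U_{s-1}(x).$$
Then $G(0)=0$ and $|G|^2\le\mathsf T_s(x)^2+(1-x^2)\mathsf U_{s-1}(x)^2=1$. The coefficient of $e^{\iota s\varphi/2}$ in $G$ is $\gamma^s$, and that of $e^{-\iota s\varphi/2}$ is zero. Hence $G=e^{\iota s\varphi/2}g(e^{-\iota\varphi})$ for a polynomial $g$ of degree at most $s-1$, with $g(0)=\gamma^s$, $g(1)=0$ and $|g|\le1$ on the unit circle.

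Let $u(k)=\sum_{j=1}^ma_j\zeta_j^k$ with $|\zeta_j|=1$. The polynomial $\prod_jg(\zeta/\zeta_j)=\sum_kw_k\zeta^k$ has degree at most $n$. It satisfies $\sum_kw_ku(k)=0$, $\sum_k|w_k|^2\le1$ and $w_0=\gamma^{ms}$. The Cauchy--Schwarz inequality gives $w_0^2|u(0)|^2\le(1-w_0^2)\sum_{k=1}^n|u(k)|^2$, that is,
$$|u(0)|^2\le(1-w_0^2)\sum_{k=0}^n|u(k)|^2.$$
Here $1-w_0^2\le ms\sin^2(\pi/(2s))\le\pi^2m^2/(4(n+1))$. By reflection the same bound holds for $u(n)$. Apply it to $x\in\Ran(X)$ on every line parallel to $e_\ell$, and sum over the lines.
\end{proof}

\subsection{Singular subspaces}

Put $D=\diag(c_j)$, $Z_\ell=\diag(z_j(\ell))$ and $K=\sum_j\kappa_j^2/|c_j|$. Then
$$\hat T:=\tilde T/N=XDX^*+E,\qquad\tilde T_\ell/N=XZ_\ell DX^*+E_\ell,$$
where the entries of $E$ and $E_\ell$ have modulus at most $\eps/N$.

We regard vectors in $\mathbb{C}^N$ as functions on $I_n$. These functions and $\Delta f$ are extended by zero to $\mathbb{Z}^d$. For finitely supported $v$ define
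$$|v|_1=N^{-1/2}\sum_{k\in\mathbb{Z}^d}|v(k)|,\qquad(\mathcal Ev)(k)=\frac1N\sum_{h\in\mathbb{Z}^d}\Delta f(k-h)v(h).$$
The operator $\mathcal E$ commutes with translations, and
\begin{equation}\label{eq_conv}
|(\mathcal Ev)(k)|\le\eps N^{-1/2}|v|_1.
\end{equation}
For $v\in\mathbb{C}^N$ and $k\in I_n$ we have $|v|_1\le\|v\|$, $(Ev)(k)=(\mathcal Ev)(k)$ and $(E_\ell v)(k)=(\mathcal Ev)(k+e_\ell)$. In particular $\|E\|\le\eps$.

The pseudoinverse of $XDX^*$ is $YD^{-1}Y^*$, which has norm at most $K$. By Weyl's inequality,
$$\sigma_m(\hat T)\ge1/K-\eps\ge19\eps,\qquad\sigma_{m+1}(\hat T)\le\eps.$$
This proves the statement about the rank.

Every $u\in\Ran(\tilde U)$ equals $\hat Tv$ for some $v$ with $\|v\|\le\|u\|/(19\eps)$. Thus $u=x+Ev$, where $x\in\Ran(X)$ and the entries of $Ev$ are bounded by $\|u\|/(19\sqrt N)$. A face has $N/(n+1)\le\beta^2N$ points, and $\|x\|\le\frac{20}{19}\|u\|$. Therefore
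\begin{equation}\label{eq_sub}
\dist(u,\Ran(X))\le\tfrac1{19}\|u\|,\qquad\|u|_{\rm face}\|\le\tfrac{21}{19}\beta\|u\|.
\end{equation}
The adjoint $\hat T^*=X\bar DX^*+E^*$ has the same structure, with the noise $\overline{\Delta f(-k)}$. So (\ref{eq_sub}) also holds on $\Ran(\tilde V)$.

It follows that $X^*\tilde U$ and $X^*\tilde V$ are invertible, and we may define
$$P=\tilde U(X^*\tilde U)^{-1}=[p_1\ \ldots\ p_m],\qquad Q=\tilde V(X^*\tilde V)^{-1}=[q_1\ \ldots\ q_m].$$
Since $X^*P=X^*Q$ is the identity, both $p_j$ and $q_j$ project orthogonally onto $y_j\in\Ran(X)$. By (\ref{eq_sub}),
\begin{equation}\label{eq_pq}
\|p_j\|,\|q_j\|\le\sqrt{361/360}\,\kappa_j\le1.002\,\kappa_j.
\end{equation}
We have $P^*\hat TQ=D+F$, where $F=P^*EQ$ and $|F_{ij}|\le1.003\,\eps\kappa_i\kappa_j$. Consequently $\sum_i\kappa_i|(D^{-1}F)_{ij}|\le1.003\,\eps K\kappa_j$, and the Neumann series gives
\begin{equation}\label{eq_neu}
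\sum_i\kappa_i\,\big|((D+F)^{-1})_{ij}\big|\le1.053\,\frac{\kappa_j}{|c_j|}.
\end{equation}
The columns $\hat Tq_i=c_ix_i+Eq_i$ of $\hat TQ$ form a basis of $\Ran(\tilde U)$, so $P=\hat TQM$ for some matrix $M$. Multiplication by $P^*$ shows that $M=(D+F)^{-1}P^*P$. By (\ref{eq_pq}) and (\ref{eq_neu}),
\begin{equation}\label{eq_M}
\sum_i\kappa_i|M_{ij}|\le1.06\,K\kappa_j.
\end{equation}

\subsection{The matrices $\tilde S_\ell$}

Fix $\ell$, and put $(\nabla_jv)(k)=v(k+e_\ell)-z_j(\ell)v(k)$ for $k\in\mathbb{Z}^d$.

\begin{lemma}\label{lem_var}
If $\eps K\le1/20$, then $|\nabla_jp_j|_1$ and $|\nabla_jq_j|_1$ are at most $6.02\,\beta^2\kappa_j$ for every $j$.
\end{lemma}

\begin{proof}
Let $\theta$ be the largest of the numbers $|\nabla_jp_j|_1/\kappa_j$ and $|\nabla_jq_j|_1/\kappa_j$. By (\ref{eq_pq}) we have $\theta\le2.004$, which settles the case $\beta^2>1/3$. Assume now that $\beta^2\le1/3$.

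Let $I'=\{k\in I_n:k_\ell<n\}$, and let $\|\cdot\|'$ be the norm of the restriction to $I'$. The bounds on faces give
\begin{equation}\label{eq_restr}
\|x\|\le1.225\,\|x\|'\quad(x\in\Ran(X)),\qquad\|u\|\le1.3\,\|u\|'\quad(u\in\Ran(\tilde U)).
\end{equation}
The same inequalities hold if the opposite face is removed instead.

Let $\psi$ be the restriction of $\nabla_jp_j$ to $I'$. On $I'$ we have $\nabla_ix_i=0$, and hence $\nabla_i\hat Tq_i=\mathcal E\nabla_iq_i$. Since $p_j=\sum_iM_{ij}\hat Tq_i$, it follows that $\psi=u+g$ on $I'$, where
$$u=\sum_iM_{ij}\big(z_i(\ell)-z_j(\ell)\big)\hat Tq_i\in\Ran(\tilde U),\qquad g=\sum_iM_{ij}\,\mathcal E\nabla_iq_i.$$
By (\ref{eq_conv}) and (\ref{eq_M}), $\|g\|'\le1.06\,\eps K\theta\kappa_j\le0.053\,\theta\kappa_j$.

Let $\mathcal X'$ be the space of restrictions of $\Ran(X)$ to $I'$. By (\ref{eq_sub}) and (\ref{eq_restr}),
\begin{equation}\label{eq_perp}
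\dist(\psi,\mathcal X')\le\tfrac1{19}\|u\|+\|g\|'\le0.069\,\|\psi\|+1.069\,\|g\|'.
\end{equation}

Next we bound the component of $\psi$ in $\mathcal X'$. For $x=X\gamma$ put $x^-=XZ_\ell^*\gamma$, so that $x^-(k+e_\ell)=x(k)$ on $I'$. Then
$$\sum_{k\in I'}\overline{x(k)}\psi(k)=\sum_{k\in I_n,\,k_\ell>0}\overline{x^-(k)}p_j(k)-z_j(\ell)\sum_{k\in I_n,\,k_\ell<n}\overline{x(k)}p_j(k).$$
If both sums were taken over all of $I_n$, the two terms would cancel, because $(x^-)^*p_j=z_j(\ell)\bar\gamma_j$ and $x^*p_j=\bar\gamma_j$. So only two sums over faces remain. By (\ref{eq_restr}), both $\|x\|$ and $\|x^-\|$ are at most $1.225\|x\|'$. Hence the expression has modulus at most
$$\tfrac{21}{19}\beta^2\|p_j\|\big(\|x\|+\|x^-\|\big)\le2.72\,\beta^2\kappa_j\|x\|'.$$
The component of $\psi$ in $\mathcal X'$ therefore has norm at most $2.72\beta^2\kappa_j$. Together with (\ref{eq_perp}), this yields
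\begin{equation}\label{eq_psi}
\|\psi\|\le2.93\,\beta^2\kappa_j+1.15\,\|g\|'.
\end{equation}

Outside $I'$, the function $\nabla_jp_j$ is supported on $k_\ell=-1$ and $k_\ell=n$. Up to unimodular factors, its values there are those of $p_j$ on the two faces. Each face contributes at most $(n+1)^{-1/2}\frac{21}{19}\beta\|p_j\|\le1.11\beta^2\kappa_j$ to $|\nabla_jp_j|_1$. Thus
$$|\nabla_jp_j|_1\le(5.15\,\beta^2+0.061\,\theta)\kappa_j.$$
The same argument for $\hat T^*$ gives the same bound for $q_j$. Hence $\theta\le5.15\beta^2+0.061\theta$, and so $\theta\le5.5\beta^2$.
\end{proof}

Put $G=\tilde U^*X$, so that $P^*=G^{-1}\tilde U^*$. Since $\tilde\Sigma=\tilde U^*\tilde T\tilde V$, we have the exact identity
\begin{equation}\label{eq_sim}
G^{-1}\tilde S_\ell G=(P^*\tilde T_\ell Q)(P^*\tilde TQ)^{-1}=Z_\ell+\Delta_\ell,\qquad\Delta_\ell=(P^*E_\ell Q-Z_\ell F)(D+F)^{-1}.
\end{equation}
Summation by parts gives
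$$(P^*E_\ell Q-Z_\ell F)_{ij}=p_i^*(E_\ell-z_i(\ell)E)q_j=-z_i(\ell)\sum_{k\in\mathbb{Z}^d}\overline{(\nabla_ip_i)(k)}\,(\mathcal Eq_j)(k+e_\ell).$$
By (\ref{eq_conv}), this has modulus at most $\eps|\nabla_ip_i|_1\|q_j\|$. Lemma \ref{lem_var}, (\ref{eq_pq}) and (\ref{eq_neu}) now imply
\begin{equation}\label{eq_Delta}
|(\Delta_\ell)_{ij}|\le a\,\frac{\kappa_i\kappa_j}{|c_j|},\qquad a=7\beta^2\eps.
\end{equation}

\subsection{Diagonalization and the nodes}

Scaling $\mu$ changes neither $\chi$ nor the eigenvectors, so assume $\|\mu\|_1=1$. Then $G^{-1}\tilde C_\mu G=\diag(\lambda_i)+\Delta$, where $\Delta=\sum_\ell\mu_\ell\Delta_\ell$ also satisfies (\ref{eq_Delta}). Fix $j$, and put $g_i=|\lambda_i-\lambda_j|$. By (\ref{eq_hyp}),
\begin{equation}\label{eq_gaps}
\sum_{i\ne j}\frac{r_i+r_j}{g_i}\le\frac1{10},\qquad\sum_{i\ne j}\frac{r_i\|z_i-z_j\|_\infty}{g_i^2}\le\frac1{10}.
\end{equation}

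Let $|\zeta-\lambda_j|\le2r_j$, so that $|\zeta-\lambda_i|\ge0.8g_i$ for $i\ne j$. Suppose that $v$ solves the equations $(\zeta-\lambda_i)v_i=(\Delta v)_i$, $i\ne j$, and put $s=\sum_i\kappa_i|v_i|/|c_i|$. Then
$$|v_i|\le\frac{a\kappa_is}{0.8g_i}\quad(i\ne j),\qquad s\le\frac{\kappa_j|v_j|}{|c_j|}+\frac s8.$$
In particular $v_j=0$ forces $v=0$. So there is a unique solution $v(\zeta)$ with $v_j=1$. It is holomorphic in $\zeta$, and $s\le\frac87\kappa_j/|c_j|$.

Up to a nonvanishing holomorphic factor, the characteristic polynomial equals the Schur complement $\zeta-\lambda_j-(\Delta v(\zeta))_j$. Since $|(\Delta v)_j|\le\frac87r_j<2r_j$, Rouch\'e's theorem shows that the disc contains exactly one eigenvalue, counted with multiplicity. The $m$ discs are disjoint by (\ref{eq_gaps}). Thus all eigenvalues are simple, and we number them by their discs.

Let $v$ and $w$ be the right and left eigenvectors with $v_j=w_j=1$. The same estimate for the transposed matrix gives $\sum_i\kappa_i|w_i|\le\frac87\kappa_j$. For $i\ne j$ we obtain
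\begin{equation}\label{eq_vw}
|v_i|\le\frac{10}7\,\frac{a\kappa_i\kappa_j}{|c_j|g_i},\qquad|w_i|\le\frac{10}7\,\frac{a\kappa_i\kappa_j}{|c_i|g_i},\qquad|w_iv_i|\le\frac{100}{49}\,\frac{r_ir_j}{g_i^2}.
\end{equation}
Using $4r_ir_j\le(r_i+r_j)^2$ and (\ref{eq_gaps}), we get $|w^Tv-1|\le0.006$.

Line 5 of the algorithm computes a two-sided Rayleigh quotient, cf.\ \cite{hkp}. Hence
\begin{equation}\label{eq_rq}
\tilde z_j(\ell)-z_j(\ell)=\frac1{w^Tv}\Big(\sum_{i\ne j}w_iv_i\big(z_i(\ell)-z_j(\ell)\big)+w^T\Delta_\ell v\Big).
\end{equation}
The sum is bounded by $\frac{10}{49}r_j$, and the last term by $\frac{64}{49}r_j$. Therefore $|\tilde z_j(\ell)-z_j(\ell)|\le2r_j$. Since $r_j\le7/20$, the arguments of $\tilde z_j(\ell)$ and $z_j(\ell)$ differ by at most $\arcsin(2r_j)\le\pi r_j$. With Lemma \ref{lem_face} this proves (\ref{eq_terr}).

\subsection{The coefficients}\label{sub_coef}

Put $\hat X=\tilde U\tilde U^*X$, with columns $\hat x_j$. Since $\tilde\Sigma\tilde V^*=\tilde U^*\tilde T$, formula (\ref{eq_chat}) becomes
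$$\hat c_j=\frac{w^TBv}{w^Tv},\qquad B=P^*\hat T\hat X=DX^*\hat X+P^*E\hat X.$$
We have $\eps\kappa_i\le|c_i|/20$, so all entries in the $i$-th row of $B$ have modulus at most $1.051|c_i|$. Also $c_jx_j+Eq_j\in\Ran(\tilde U)$, which gives $\|x_j-\hat x_j\|\le1.002\eps\kappa_j/|c_j|$. Thus
$$|B_{jj}-c_j|\le|c_j|\,\|x_j-\hat x_j\|^2+\eps\|p_j\|\le1.06\,\eps\kappa_j.$$

Define
$$\Gamma=\frac{10}7\,a\kappa_j\sum_{i\ne j}\frac{\kappa_i}{g_i},\qquad\Gamma_j=a\sum_{i\ne j}\frac{\kappa_i^2+\kappa_j^2}{g_i}.$$
By (\ref{eq_vw}), $\sum_{i\ne j}|v_i|\le\Gamma/|c_j|$ and $\sum_{i\ne j}|c_iw_i|\le\Gamma$. Hence
$$|w^TBv-B_{jj}|\le1.051\big(2\Gamma+\Gamma^2/|c_j|\big).$$
Here $\Gamma\le\frac57\Gamma_j$. The Cauchy--Schwarz inequality and (\ref{eq_gaps}) give $\Gamma^2/|c_j|\le\frac{10}{49}\Gamma_j$. From (\ref{eq_vw}) and (\ref{eq_gaps}) we also get $|c_j|\,|w^Tv-1|\le\frac{10}{49}\Gamma_j$. Altogether,
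$$|\hat c_j-c_j|\le\frac{1.06\,\eps\kappa_j+1.93\,\Gamma_j}{0.994}\le2\eps\kappa_j+2\Gamma_j.$$
Since $1/g_i\le\chi/\|z_i-z_j\|_\infty$, this proves (\ref{eq_cerr}) and completes the proof of Theorem \ref{thm_main}.\qed

\subsection{Sharpness}

Fix $f$, $n$, and a vector $\mu$ with distinct $\lambda_j$, and let $\eps\to0$. The distance in (\ref{eq_sub}) is then $\mathcal{O}(\eps)\|u\|$, so $P$ and $Q$ equal $Y+\mathcal{O}(\eps)$. From (\ref{eq_sim}), (\ref{eq_vw}) and (\ref{eq_rq}) we obtain
\begin{equation}\label{eq_first}
\tilde z_j(\ell)-z_j(\ell)=c_j^{-1}y_j^*\big(E_\ell-z_j(\ell)E\big)y_j+\mathcal{O}(\eps^2).
\end{equation}
Expansions of this type for ESPRIT are given in \cite{suc}.

\begin{theorem}\label{thm_sharp}
Let $A$ have rank $m$, and let the $\lambda_j$ be distinct. For every $j$ and $\ell$ there is noise satisfying (\ref{eq_noise}) such that, as $\eps\to0$,
$$|\tilde t_j(\ell)-t_j(\ell)|_{\mathbb{T}}\ge\frac{(5dm)^{2-2d}}{2\pi(n+1)}\,\frac{\kappa_j^2}{|c_j|}\,\eps-\mathcal{O}(\eps^2).$$
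\end{theorem}

\begin{proof}
Put $R(s)=\sum_h\overline{y_j(h+s)}y_j(h)$. The linear term in (\ref{eq_first}) equals
$$\frac1{Nc_j}\sum_{s\in I}\Delta f(s)\big(R(s-e_\ell)-z_j(\ell)R(s)\big).$$
Choose $|\Delta f(s)|=\eps$, with phases such that every summand, divided by $c_j$, is a nonnegative multiple of $\iota z_j(\ell)$. On each line parallel to $e_\ell$, the total variation of $|R|$ is at least twice its maximum. Hence
\begin{equation}\label{eq_lowR}
2\pi|\tilde t_j(\ell)-t_j(\ell)|_{\mathbb{T}}\ge\frac{2\eps}{N|c_j|}\sum_{s:\,s_\ell=0}|R(s)|-\mathcal{O}(\eps^2).
\end{equation}

We claim that $|R(s)|\ge\kappa_j^2/2$ whenever $\|s\|_\infty\le s_0:=1/(9d^2\beta^2)$. This is clear for $s=0$, so we may assume $s_0\ge1$, which implies $\beta^2\le1/3$. Apply (\ref{eq_psi}) in a direction $e_i$ with zero noise, so that $p_j=y_j$ and $g=0$. It shows that $\nabla_jy_j$ consists of an interior part of norm at most $2.93\beta^2\kappa_j$ and two face parts of norm at most $\beta\kappa_j$. Translates of a face part along $e_i$ have disjoint supports. Telescoping gives, for integers $b$ with $|b|\le s_0$,
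$$\|y_j(\cdot+be_i)-z_j(i)^by_j\|\le\big(2.93\,|b|\beta^2+2\sqrt{|b|}\,\beta\big)\kappa_j\le\kappa_j/d.$$
Summing over the directions, we get $\|y_j(\cdot+s)-z_j^sy_j\|\le\kappa_j$. The claim follows from the inequality $|R(s)|\ge\kappa_j^2-\frac12\|y_j(\cdot+s)-z_j^sy_j\|^2$.

At least $s_0^{d-1}$ terms in (\ref{eq_lowR}) are covered by the claim. Finally, $s_0\ge(n+1)/(5dm)^2$ by Lemma \ref{lem_face}.
\end{proof}

\section{Clustered nodes}

In this section $C$ denotes sufficiently large constants, which may differ between occurrences. Unless stated otherwise, they depend only on $d$ and $m$.

For a trigonometric polynomial $h(t)=\sum_{k\in I_n}h_ke^{-2\pi\iota\langle t,k\rangle}$ put
$$\|h\|_*=\Big(N\sum_k|h_k|^2\Big)^{1/2}\ge\sum_k|h_k|.$$
Then $\kappa_j$ is the least value of $\|h\|_*$ subject to $h(t_i)=\delta_{ij}$. We build such polynomials from two standard ingredients, cf.\ \cite{kn,li}.

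The first is the \emph{Dirichlet kernel} with frequencies in $\{0,\ldots,\lceil n/2\rceil\}^d$, centered at a given point and equal to $1$ there. Its norm $\|\cdot\|_*$ is at most $2^{d/2}$.

The second is a \emph{separating factor}. Let $t'$ and $t''$ be at distance $\Delta=|t'-t''|_{\mathbb{T}}>0$, attained in the coordinate $\ell$. Let $L\ge1$ be an integer, and put $s=\min\{L,\lfloor1/(2\Delta)\rfloor\}$. The function $\alpha+\alpha'e^{-2\pi\iota st(\ell)}$ with the values $1$ at $t'$ and $0$ at $t''$ satisfies
\begin{equation}\label{eq_factor}
|\alpha|+|\alpha'|=\frac1{\sin(\pi s\Delta)}\le\max\Big\{\sqrt2,\frac1{2L\Delta}\Big\}.
\end{equation}

\subsection{Min-max error}

For $0<\delta\le1$ and $1\le\nu\le m$, let $\mathcal F(\nu,\delta)$ be the class of sums (\ref{eq_sum}) with the following properties. All $|c_j|\ge1$, distinct nodes are at distance at least $\delta/n$, and each node has at most $\nu-1$ other nodes at distance less than $1/n$.

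\begin{theorem}\label{thm_minmax}
Let $n\ge2m$, $f\in\mathcal F(\nu,\delta)$, $0<\eta<1$ and $\eps\le\eta\delta^{2\nu-1}/C$. With probability at least $1-\eta$, lines 1--6 of Algorithm \ref{alg_prony} and formula (\ref{eq_chat}) give
$$\max_j|\tilde t_j-t_j|_{\mathbb{T}}\le C\,\frac{\eps\delta^{2-2\nu}}n,\qquad\max_j|\hat c_j-c_j|\le\frac C{\sqrt\eta}\,\eps\delta^{1-2\nu}.$$
If $\nu\ge2$ and $\delta\le1/(2m+1)$, then the worst case errors of any method on $\mathcal F(\nu,\delta)$ are at least $\eps\delta^{2-2\nu}/(Cn)$ and $\eps\delta^{1-2\nu}/C$, respectively.
\end{theorem}

\begin{proof}
Multiply the Dirichlet kernel at $t_j$ by $m-1$ separating factors with $L=\lfloor n/(2m)\rfloor$, one for each other node. The product has frequencies in $I_n$. Hence $A$ has rank $m$, and (\ref{eq_factor}) gives $\kappa_j\le C\delta^{1-\nu}$. Also $\|z_i-z_j\|_\infty\ge4\delta/n$ and $\beta^2\le C/n$. On the event (\ref{eq_chi}), the conditions (\ref{eq_hyp}) hold, and Theorem \ref{thm_main} gives the upper bounds.

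The lower bounds are the univariate ones of \cite{bgy}, and we recall the argument. Place $\nu$ nodes at $\delta\xi_je_1/n$, with $\xi_j=2j$ and $c_j=2$. Place the remaining nodes at $2e_1/n,3e_1/n,\ldots$, with coefficients $1$. By Hermite interpolation, the map
$$(c_j,\xi_j)_{j\le\nu}\mapsto\Big(\sum_{j\le\nu}c_j\xi_j^s\Big)_{s=0}^{2\nu-1}$$
is a local diffeomorphism over $\mathbb{R}$. Increase the last moment by a small $\tau$, keeping the others fixed. The new sum is still in the class, and by Taylor expansion its samples differ from the old ones by at most $C\tau\delta^{2\nu-1}$.

Let $l$ be the Lagrange polynomial of $\xi_1$. The derivatives of $\xi_1$ and $c_1$ at $\tau=0$ are nonzero multiples of the coefficients of $\xi^{2\nu-1}$ in
$$(\xi-\xi_1)\,l(\xi)^2\qquad\text{and}\qquad\big(1-2l'(\xi_1)(\xi-\xi_1)\big)\,l(\xi)^2.$$
Both are nonzero, because $l'(\xi_1)<0$. For $\tau=\eps\delta^{1-2\nu}/C$ the two sums are consistent with the same data, so any method errs by half their difference on one of them.
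\end{proof}

For comparison, consider one evenly spaced collinear cluster with unit coefficients. There $\sigma_m(T)/\|T\|_F$ is of order $\delta^{2\nu-2}$, the eigenvector matrix has smallest singular value of order $\delta^{\nu-1}$, and the eigenvalue gap is $\mathcal{O}(\delta/n)$. The node bound of \cite{bosner} is then at least of order $n\eps\delta^{5-6\nu}$, against $\eps\delta^{2-2\nu}/n$ above.

\subsection{The least squares problem}

Let $\tilde X=N^{-1/2}\tilde A^T$. Linearizing line 7 at zero residual gives
\begin{equation}\label{eq_lslin}
\tilde c-c=Y^*\big(N^{-1/2}\Delta f|_{I_n}-(\tilde X-X)c\big)+\mathcal{O}(\eps^2).
\end{equation}
By Theorem \ref{thm_main}, the $j$-th component of the linear term is at most $\kappa_j(\eps+2dn\sum_i|c_i|r_i)$. On $\mathcal F(\nu,\delta)$, with $n\ge2m$, this is at most $C\eps\delta^{3-3\nu}$. The next theorem shows that the exponent is exact for $d\ge2$ and $\nu=m\ge3$. In this range $3\nu-3>2\nu-1$.

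\begin{theorem}\label{thm_ls}
Fix $d\ge2$, $m\ge3$ and $n\ge2m$, and let $C$ depend also on $n$. For every sufficiently small $\delta$ there are $f\in\mathcal F(m,\delta)$ and noise satisfying (\ref{eq_noise}) such that, for every $\mu$ with distinct $\lambda_j$, line 7 gives
$$|\tilde c_1-c_1|\ge\eps\delta^{3-3m}/C-\mathcal{O}(\eps^2)\qquad(\eps\to0).$$
This remains true if the $\tilde z_j(\ell)$ are first projected onto the unit circle.
\end{theorem}

\begin{proof}
Put $\tau=2\pi\delta/n$, $s_j=j\tau$ and $c_j=1$, and choose the nodes so that
$$z_j^k=\psi(s_j,k),\qquad\psi(s,k)=\exp\big(\iota(sk_1+s^{m-1}k_2)\big).$$
As $\tau\to0$, the divided differences of $\psi$ on $s_1,\ldots,s_i$, for $i=1,\ldots,m$, tend to
$$1,\quad\iota k_1,\quad\ldots,\quad\frac{(\iota k_1)^{m-2}}{(m-2)!},\quad\frac{(\iota k_1)^{m-1}}{(m-1)!}+\iota k_2.$$
These functions are linearly independent on $I_n$.

Write the divided differences, multiplied by $N^{-1/2}$, as $\Psi=X\mathcal D$. Then $Y=\Psi(\Psi^*\Psi)^{-1}\mathcal D^*$. The $i$-th column of $\mathcal D$ is proportional to $\tau^{1-i}$, and the last one has the entries $\tau^{1-m}\alpha_j$, where $\alpha_j=\prod_{i\ne j}(j-i)^{-1}$. Hence $\tau^{m-1}y_j\to\alpha_j\phi$, where $\phi$ is the last vector of the basis dual to the limit of $\Psi$. This vector is nonzero, lies in the span of the limit functions, and is orthogonal to the first $m-1$ of them. Therefore
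$$\phi(k)=\phi_1(k_1)+\gamma(k_2-n/2),\qquad\gamma\ne0,\quad\sum_{k_1=0}^n\phi_1(k_1)=0.$$

Let $\Delta f(k)=\iota\eps$ if $k_2=n+1$, and $\Delta f(k)=0$ otherwise. This noise affects only $\tilde T_2$. By (\ref{eq_first}), only the second components of the $z_j$ change to first order, and their change is
$$\frac{\iota\eps}N\,\overline{\sum_{k_2=n}y_j(k)}\;\sum_{k_2=0}y_j(k)=-\iota\eps\tau^{2-2m}\big(b\alpha_j^2+o(1)\big).$$
Here $b>0$, because the sums of $\phi$ over the two faces are nonzero and opposite. The term $o(1)$ refers to $\tau\to0$.

Since $z_j(2)\to1$ and $x_j(k)\to N^{-1/2}$, the linear term of $\tilde c_1-c_1$ in (\ref{eq_lslin}) equals
$$\iota\eps\tau^{3-3m}\Big(b\,\alpha_1\sum_j\alpha_j^2\cdot N^{-1/2}\sum_{k\in I_n}\overline{\phi(k)}\,k_2+o(1)\Big).$$
The last sum is $\bar\gamma\sum_k(k_2-n/2)^2\ne0$, which proves the bound. The leading change of $z_j(2)$ is tangent to the unit circle, so the projection does not alter it.
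\end{proof}

\subsection{Clusters of a fixed shape}

A \emph{shape} is a partition of $\{1,\ldots,m\}$ into clusters, together with vectors $\xi_j\in\mathbb{R}^d$ that are distinct within each cluster. We consider the nodes
\begin{equation}\label{eq_shape}
t_j=\vartheta_b+\frac{\delta\xi_j}{2\pi n}\quad(j\text{ in cluster }b),\qquad|\vartheta_b-\vartheta_{b'}|_{\mathbb{T}}\ge\frac1n\quad(b\ne b'),
\end{equation}
and coefficients with $1\le|c_j|\le c_{\max}$. From now on $C$ may depend on the shape and on $c_{\max}$, but not on $n$, $\delta$, $\eps$, $\eta$ or the centers $\vartheta_b$.

Let $\sL$ be the least integer such that, on every cluster, polynomials of total degree at most $\sL$ interpolate arbitrary values at the $\xi_j$. Let $\sH$ be the corresponding integer for arbitrary values and gradients. Then
$$\sL+1\le\sH\le2\sL+1\le2m-1.$$
Indeed, Lagrange polynomials are obtained by differentiating Hermite basis polynomials. Conversely, Hermite basis polynomials are obtained by multiplying squared Lagrange polynomials by affine functions. The number $\sL$ is the largest discrete moment order of the clusters, which governs $\sigma_{\min}(A)$ in \cite{db}.

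\begin{theorem}\label{thm_shape}
Let the nodes be given by (\ref{eq_shape}), with $n\ge4m^2$ and $\delta\le1/C$. Let $1\le|c_j|\le c_{\max}$, $0<\eta<1$ and $\eps\le\eta\delta^{2\sL+1}/C$.
\begin{enumerate}
\item[(i)] With probability at least $1-\eta$, Algorithm \ref{alg_prony} gives $\max_j|\tilde t_j-t_j|_{\mathbb{T}}\le C\eps\delta^{-2\sL}/n$. As $\eps\to0$, suitable noise produces an error of at least $\eps\delta^{-2\sL}/(Cn)$.
\item[(ii)] On the same event, Algorithm \ref{alg_refine} returns $u_j$ and $a_{j,0}$ with
$$\max_j|u_j-t_j|_{\mathbb{T}}\le C\,\frac{\eps\delta^{1-\sH}}n,\qquad\max_j|a_{j,0}-c_j|\le C\eps\delta^{-\sH}.$$
Each step solves at most $\log_2(c_*/\eps)+1$ problems of the form (\ref{eq_convex}).
\item[(iii)] If the $c_j$ are real and also $\eps\le\delta^{2\sH}$, there is another sum of $m$ terms whose samples are within $\eps$ of those of $f$, and whose nodes differ from the $t_j$ by at least $\eps\delta^{1-\sH}/(Cn)$ in the matching distance. Thus no method has a better exponent for the nodes on both sums.
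\end{enumerate}
\end{theorem}

The proof uses interpolation polynomials as test functions, a device also used for mixture models, see for example \cite{nlrh}. We first turn them into trigonometric polynomials.

\begin{lemma}\label{lem_test}
Let $n\ge4m^2$. Fix a cluster $b$ and a polynomial $\phi$ of degree $q<2m$, and allow the constants to depend on $\phi$. There is a trigonometric polynomial $h$ with frequencies in $I_n$ such that $\|h\|_*\le C\delta^{-q}$ and, for every cluster $b'$,
$$h\Big(\vartheta_{b'}+\frac{\delta\xi}{2\pi n}\Big)=\delta_{bb'}\,\phi(\xi)+\mathcal{O}(\delta).$$
This holds uniformly for $\xi$ in any fixed bounded set, together with the derivatives in $\xi$ of order less than $2m$.
\end{lemma}

\begin{proof}
Put $L=\lfloor n/(4m^2)\rfloor$. Let $\psi$ be the Dirichlet kernel at $\vartheta_b$, multiplied by the $2m$-th power of a separating factor for each other center. By (\ref{eq_factor}), $\|\psi\|_*\le C$. In the variable $s=2\pi n(t-\vartheta_b)$, the function $\psi$ is entire, $\psi(0)=1$, and $|\psi(s)|\le Ce^{\|\mathrm{Im}\,s\|_1}$.

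Put $\zeta_\ell=e^{-\iota(L/n)s_\ell}-1$. Since $1/(8m^2)\le L/n\le1/(4m^2)$, the function $s^\alpha/\psi(s)$, $|\alpha|<2m$, is holomorphic in $\zeta$ and bounded by $C$ on a polydisc of radius $1/C$. Its Taylor polynomial $\pi_\alpha(\zeta)$ of degree $2m-1$ therefore has bounded coefficients.

The product $h_\alpha=\psi\,\pi_\alpha(\zeta)$ has degree at most $\lceil n/2\rceil+2m^2L\le n$ in each variable, and $\|h_\alpha\|_*\le C$. Near $\vartheta_b$ it equals $s^\alpha+\mathcal{O}(\|s\|^{2m})$, and it vanishes to order $2m$ at the other centers. If $\phi=\sum_\alpha\phi_\alpha\xi^\alpha$, take $h=\sum_\alpha\phi_\alpha\delta^{-|\alpha|}h_\alpha$. The error is $\mathcal{O}(\delta^{2m-q})=\mathcal{O}(\delta)$ on bounded sets of complex $\xi$. Cauchy's estimates give the statement about the derivatives.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_shape}]
(i) Apply Lemma \ref{lem_test} to the Lagrange polynomials of the clusters. The values of the resulting functions at the nodes form the identity matrix, up to $\mathcal{O}(\delta)$. Inverting this matrix shows that $A$ has rank $m$ and $\kappa_j\le C\delta^{-\sL}$. The upper bound follows from Theorem \ref{thm_main} on the event (\ref{eq_chi}). By (\ref{eq_cerr}) we may also assume $|\hat c_j-c_j|\le1/2$, so that $\max_j|c_j|\le c_*\le C$.

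By the minimality of $\sL$, there is a vector $\gamma\ne0$, supported on one cluster, such that $\sum_j\gamma_j\phi(\xi_j)=0$ whenever $\deg\phi<\sL$. Taylor expansion gives $\|X\gamma\|\le C\delta^{\sL}$. Since $\gamma_j=y_j^*X\gamma$, some $\kappa_j$ is at least $\delta^{-\sL}/C$. Now Theorem \ref{thm_sharp} gives the lower bound.

(ii) Consider one step. Put $\sigma_j=2\pi n(t_j-u_j)$, using the nearest representatives modulo $1$, and let $\rho=\max_j\|\sigma_j\|_\infty$. Assume that $\rho/\delta$ is below a sufficiently small constant.

By Taylor's formula, $a^*_{j,\alpha}=c_j\sigma_j^\alpha$ satisfies (\ref{eq_convex}) for every $r\ge\rho$. Hence the selected radius is at most $R=2\rho+\eps\le\delta$. This also bounds the number of trial radii. The difference $\omega=a-a^*$ satisfies
$$|\omega_{j,\alpha}|\le CR^{|\alpha|},\qquad|g_\omega(k)|\le2\eps+CR^{2m}\quad(k\in I_n).$$

Let $\xi_j'$ be the local coordinate of $u_j$ in the sense of (\ref{eq_shape}), so that $\|\xi_j'-\xi_j\|_\infty\le\rho/\delta$. For a trigonometric polynomial $h$, let $h^{(j)}(\xi)$ denote $h$ in the local coordinate of the cluster of $j$. Then
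\begin{equation}\label{eq_pair}
\sum_{k\in I_n}h_kg_\omega(k)=\sum_j\sum_{|\alpha|<2m}\frac{\omega_{j,\alpha}}{\delta^{|\alpha|}}\,\frac{\partial^\alpha h^{(j)}(\xi_j')}{\alpha!}.
\end{equation}

Let $\Omega$ be the maximum of $|\omega_{j,\alpha}|\delta^{-|\alpha|}$ over all $j$ and $|\alpha|\le1$. Take the Hermite basis polynomial of degree at most $\sH$ that belongs to a maximizing pair $(j,\alpha)$, and let $h$ be given by Lemma \ref{lem_test}. The left side of (\ref{eq_pair}) is at most $C(\eps+R^{2m})\delta^{-\sH}$ in modulus. On the right side, the terms with $|\alpha|\le1$ have a sum of modulus at least $\Omega-C(\delta+\rho/\delta)\Omega\ge\Omega/2$. The remaining terms contribute at most $C(R/\delta)^2$.

Since $1\le\sH<2m$, we have $R^{2m}\delta^{-\sH}\le(R/\delta)^2$ and $(\eps/\delta)^2\le\eps\delta^{-\sH}$. It follows that
\begin{equation}\label{eq_Omega}
\Omega\le C\big(\eps\delta^{-\sH}+(\rho/\delta)^2\big).
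\end{equation}
Because $\sH\le2\sL+1$, the right side is at most $1/2$. So $|a_{j,0}|\ge1/2$, and
$$\Big|\frac{a_{j,e_\ell}}{a_{j,0}}-\sigma_j(\ell)\Big|=\frac{|\omega_{j,e_\ell}-\omega_{j,0}\sigma_j(\ell)|}{|a_{j,0}|}\le4\Omega\delta.$$

Let $\rho_i$ be the value of $\rho$ after $i$ steps, and put $\eps'=\eps\delta^{-\sH}$. We have shown that
$$\rho_{i+1}/\delta\le C_1\big(\eps'+(\rho_i/\delta)^2\big)$$
for a constant $C_1\ge1$, as long as $\rho_i/\delta$ is small. For $\varrho_i=2C_1\rho_i/\delta$ this implies $\varrho_{i+1}\le\max\{4C_1^2\eps',\varrho_i^2\}$.

By (i), $\varrho_0\le C\eps\delta^{-2\sL-1}$. Our assumption on $\eps$ therefore makes both $\varrho_0$ and $4C_1^2\eps'$ smaller than any prescribed constant in $(0,1/2]$. By induction the smallness assumption persists, and $\varrho_i\le\max\{4C_1^2\eps',2^{-2^i}\}$. For $i\ge\log_2\log_2(c_*/\eps)$ we have $2^{-2^i}\le\eps\le\eps'$. This gives the bound for the nodes, and (\ref{eq_Omega}) in the last step gives the bound for the coefficients.

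(iii) By the minimality of $\sH$, there are $\gamma_j\in\mathbb{R}$ and $v_j\in\mathbb{R}^d$, supported on one cluster and not all zero, such that
$$\sum_j\big(\gamma_j\phi(\xi_j)+\langle v_j,\nabla\phi(\xi_j)\rangle\big)=0\qquad\text{whenever }\deg\phi<\sH.$$
Some $v_j$ is nonzero, since $\sL<\sH$. Replace $c_j$ by $c_j+\tau\gamma_j$, and $\xi_j$ by $\xi_j+\tau v_j/c_j$. By Taylor expansion the samples change by at most $C(\tau\delta^{\sH}+\tau^2)$. For $\tau=\eps\delta^{-\sH}/C$ and $\eps\le\delta^{2\sH}$, this is at most $\eps$. Some node moves by at least $\tau\delta/(Cn)$, while all displacements are small compared with the separation. The claim follows.
\end{proof}

For collinear clusters $\sH-1=2\sL$, so the pencil already has the optimal exponent. Now let the cluster be the grid $\{0,\ldots,q-1\}^d$, with $q\ge2$. Tensor product interpolation gives $\sL\le d(q-1)$. Equality holds, because the highest mixed divided difference annihilates all polynomials of lower degree. Multiplying the Lagrange polynomials by $\prod_{i=0}^{q-1}(\xi(\ell)-i)$ gives a basis for the gradient data, so $\sH\le d(q-1)+q$. The amplification factor thus drops from $\delta^{-2d(q-1)}$ for the pencil to at most $\delta^{-(d+1)(q-1)}$ after refinement. For the four vertices of a square, it drops from $\delta^{-4}$ to $\delta^{-3}$.

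\section{Conclusion}

For fixed $d$ and $m$ and small noise, the worst case error of the multivariate matrix pencil method in the node $t_j$ is of exact order $\eps\kappa_j^2/(n|c_j|)$. The upper bound holds under the explicit conditions (\ref{eq_hyp}), and is min-max optimal on the classes $\mathcal F(\nu,\delta)$ of Theorem \ref{thm_minmax}. For $d\ge2$ the method can lose accuracy in two places. The least squares step can miss the min-max rate for the coefficients, which formula (\ref{eq_chat}) attains. The computed nodes can miss the best rate for a given cluster shape, which Algorithm \ref{alg_refine} attains under the assumptions of Theorem \ref{thm_shape}.

We have not analyzed rounding errors or inexact solution of the convex problems, and we report no numerical tests. The constants in Theorem \ref{thm_shape} depend on the shape. Its noise condition comes from the pencil, and we do not claim that it is necessary when $\sH<2\sL+1$.

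\end{document}
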